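\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Burn}{\mathsf{Burn}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\no}{\mathsf{no}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\force}{\mathsf{force}}
\newcommand{\flex}{\mathsf{flex}}

\title{Off-Chain Influence Proofness versus Collusion Proofness,\\ Without On-Chain Simplicity}
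\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transaction fee mechanism (TFM) is the auction through which an untrusted miner fills a block. \citet{GTW24} proved that no nontrivial anonymous TFM has, for every number of i.i.d.\ users, an equilibrium that is simple for users, simple for the miner, off-chain influence proof, and proof against collusion between the miner and one user. They conjectured that simplicity for users can be dropped.

We prove their theorem with \emph{both} simplicity hypotheses replaced by ex-post individual rationality. The result holds for every prior, with or without cryptography, and for arbitrary Bayes-Nash equilibria among the users. For unbounded priors individual rationality is not needed either, which proves the conjecture for prior-independent TFMs. We also prove the impossibility at any \emph{single} number of users, provided that (a) the equilibrium is simple for users, or (b) bids are in plaintext and the miner best-responds, or (c) collusion proofness extends to two users. Cases (b) and (c) assume that zero is in the support of the prior, and (c) that its mean is finite.

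Two TFMs mark the limits of these results. Both use encrypted bids, unlimited supply, and users who know their number. The first shows that, for a certain bounded regular prior, the theorem fails without individual rationality, even if miner simplicity is kept. The second works for every atomless prior of finite mean once there are enough users. It is individually rational, simple for the miner, off-chain influence proof, and proof against collusion with one user, and it earns the optimal revenue.
\end{abstract}

\section{Introduction}

Space in a block is sold through a transaction fee mechanism (TFM). The auctioneer is the miner, who can censor bids, invent bids, and deal with users outside the protocol. Two kinds of outside deal have been studied. The miner may \emph{collude} with a user, so that the two maximize their joint utility. Or she may exert \emph{off-chain influence}, by committing to an auction of her own in which users remain strategic. Ethereum's EIP-1559 with unlimited supply resists the first kind but not the second. For regular priors, a cryptographic second-price auction with a miner-set reserve resists the second kind but not the first \citep{GTW24}.

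\citet[Theorem~6.5]{GTW24} show that this choice is forced among \emph{on-chain simple} TFMs, those in which truthful bidding is dominant for users and following the protocol is optimal for the miner. If for every number of users there is an equilibrium that is on-chain simple, off-chain influence proof, and strongly collusion proof, then these equilibria are \emph{trivial}: no user whose value is below the supremum of the prior is ever included. They conjecture (Remark~6.7) that the prior-independent form of this result (Theorem~6.6) survives without simplicity for users. Their later paper \citep{GTW26} still states the impossibility with all of its hypotheses, and we know of no stronger version.

In this paper, we ask how much of the conflict is due to simplicity. Blockchains do use TFMs that are not simple, such as Bitcoin's first-price auction, so a designer might be willing to give up simplicity in exchange for resisting both kinds of deal.

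\paragraph{Individual Rationality Suffices.}
Our main result (Theorem~\ref{thm:main}) rules out this exchange. We remove truthfulness, dominant strategies, and every condition of miner simplicity. We keep only the requirement that, whatever the profile of values, no user has negative utility in equilibrium.

The earlier proof uses miner simplicity to compare revenues at different numbers of users. It uses dominant strategies to ensure that an entry fee charged to one user does not disturb the others. We avoid both steps by tracking what the protocol burns. Collusion proofness implies that the miner's expected revenue does not drop when one user has value zero. With individual rationality, her revenue from $n$ users is therefore at most the surplus that $n-1$ users can create. Now take the smallest $n$ at which users can create any surplus. There the miner earns nothing from the users on-chain, but she can earn something with an off-chain offer.

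\paragraph{A Single Number of Users.}
Both that argument and the earlier one need equilibria for small numbers of users. A designer who expects many users may not be worried by this. We therefore give three conditions under which the impossibility holds at each number of users separately (Theorem~\ref{thm:single}). One of them involves no simplicity and no individual rationality, and asks only that the miner cannot profitably collude with \emph{two} users. Its proof lets the miner replace the users, one at a time, by fabricated bids of low value, and shows that her revenue does not fall.

\paragraph{Limits of the Impossibility.}
Finally, we construct two TFMs. The first shows that individual rationality cannot be removed from the main theorem, so the conjecture is false if it is read prior by prior. The second shows that small numbers of users cannot be left out. In both, each bid announces the number of users, and the payments contain a product term that makes replacing users unprofitable.

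\paragraph{Results and Paper Structure.}
Table~\ref{tab:results} lists the results. After the preliminaries in Section~\ref{sec:prelims}:
\begin{itemize}
\item Section~\ref{sec:model} recalls the model and describes the miner's options.
\item Section~\ref{sec:imposs} proves the main theorem and the results for a single number of users.
\item Section~\ref{sec:mech} constructs the two TFMs.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Users & Further hypotheses & Prior & Nontrivial?\\
\midrule
Earlier theorem & all $n$ & user simple, miner simple & any & impossible\\
Theorem~\ref{thm:main} & $1,\dots,N$ & IR & any & impossible\\
Theorem~\ref{thm:main} & $n=1$ & none & unbounded & impossible\\
Theorem~\ref{thm:single}(a) & any one $n$ & user simple & any & impossible\\
Theorem~\ref{thm:single}(b) & any one $n$ & plaintext, miner best-responds & $0\in$ support & impossible\\
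Theorem~\ref{thm:single}(c) & any one $n$ & 2-collusion proof & $0\in$ support$^*$ & impossible\\
\midrule
Theorem~\ref{thm:noIR} & all $n$ & encrypted, miner simple & one example & yes, for $n\ge2$\\
Theorem~\ref{thm:thick} & all large $n$ & encrypted, miner simple, IR & atomless$^*$ & yes\\
\bottomrule
\end{tabular}
\caption{Every row concerns anonymous TFMs and equilibria that are off-chain influence proof and 1-collusion proof. IR is ex-post individual rationality. A star means that the prior also has finite mean.}
\label{tab:results}
\end{table}

\subsection{Related work}

\paragraph{Transaction Fee Mechanism Design.}
\citet{Rou21} formulated the standard desiderata. \citet{CS23} introduced side-contract proofness and showed that, with dominant-strategy truthfulness, it forces zero miner revenue. \citet{SCW23} extended this to Bayesian incentives and encrypted bids. Our Lemma~\ref{lem:flat} is the envelope argument behind these results, also used by \citet[Lemma~6.1]{GTW24}. Its two-user case is close to an argument of \citet{SCW23} for larger coalitions.

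\citet{CSZZ22} obtain positive revenue from a Bayesian truthful TFM that resists misreports by a colluding user. They also show that adding exact incentive compatibility for the miner rules out positive revenue. Proposition~\ref{prop:plain} is a relative of that result for non-truthful equilibria. \citet{WSC24} obtain positive revenue when some honest bids cannot be censored, whereas our miner can censor every bid. Our constructions do not contradict the Bayesian zero-revenue theorems, in which users bid their values regardless of how many users there are.

\citet{GTW26} characterize off-chain influence proof TFMs by treating the burn as the miner's production cost. We take this view from them in Section~\ref{sec:range}, but do not use their characterization.

\paragraph{Broader Literatures.}
Shifting payments by terms of zero interim mean goes back to \citet{AGV79}. \citet{EF99} and \citet{CK06} use it to make a seller's revenue constant, and \citet{CSZZ22} use such terms in TFMs. Section~\ref{sec:mech} builds on this idea. The additional difficulty here is that the miner can replace many users at once.

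\section{Preliminaries}\label{sec:prelims}

There are $n$ users, $[n]=\{1,\dots,n\}$. Their values are drawn i.i.d.\ from a prior $\T$ on $\R_{\ge0}$ with distribution function $F$. Let $\bar v\in(0,\infty]$ be the supremum of its support. Unless we say otherwise, $\T$ may be irregular and may have atoms or gaps. We write $z^+=\max\{z,0\}$.

Suppose a user who reports $z$ is included with probability $x(z)$ and pays $p(z)$ in expectation, and let $u(v)=vx(v)-p(v)$. These rules are \emph{Bayesian incentive compatible} (BIC) if
\begin{equation}\label{eq:bic}
u(v)\ \ge\ u(z)+(v-z)\,x(z)\qquad\text{for all }v,z\ge0 .
\end{equation}
They are \emph{interim individually rational} if $u\ge0$.

\begin{theorem}[\citealp{Mye81,RZ83}]\label{thm:myerson}
Let $(x,p)$ be BIC and interim individually rational. Then $\E[p(v)]\le\sup_r r\Pr[v\ge r]$. If $\T$ has a positive density $f$ on a bounded support $[0,\bar v]$, then $\E[p(v)]=\E[\phi(v)x(v)]-u(0)$, where $\phi(v)=v-(1-F(v))/f(v)$.
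\end{theorem}

We also use the following standard form of the payment identity.

\begin{lemma}\label{lem:envelope}
If two real functions $u$ and $\tilde u$ satisfy \eqref{eq:bic} with the same $x:\R_{\ge0}\to[0,1]$, then $\tilde u-u$ is constant.
\end{lemma}
\begin{proof}
For $z<v$, the increments of both functions over $[z,v]$ lie between $(v-z)x(z)$ and $(v-z)x(v)$. They therefore differ by at most $(v-z)(x(v)-x(z))$. Split $[0,v]$ into $k$ equal intervals and sum. This gives $|(\tilde u-u)(v)-(\tilde u-u)(0)|\le v/k$ for every $k$.
\end{proof}

\section{Model of Transaction Fee Mechanisms}\label{sec:model}

\subsection{Formal Model}

We work in the model of \citet[Section~3]{GTW24}, which has three layers.

\paragraph{The block-building process.}
A TFM is a possibly randomized map $\B$. Its input is an advice from the miner and a finite list of bids from an arbitrary bid space. Its output is a set of included bids, a payment for each bid, and a reward for the miner. The \emph{burn} is the sum of the payments minus the reward, and may have either sign. The map $\B$ may depend on $\T$.

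Throughout, $\B$ is \emph{anonymous}: relabeling the bids only relabels the outcome. In particular, $\B$ cannot tell who submitted a bid. The earlier theorem makes this assumption too \citep[footnote~9]{GTW26}.

\paragraph{The on-chain game.}
Each user submits a finite, possibly empty, set of bids. Bids carry identifiers, and different users have disjoint sets of identifiers. The miner chooses the advice, the bids to forward to $\B$, and a list of fabricated bids. In the \emph{plaintext} model her choice may depend on the identifiers and the contents of the bids. In the \emph{miner-gatekeeper} model the bids are encrypted, and it may depend only on the identifiers. A user receives his value if at least one of his bids is included, and he pays for all his forwarded bids. The miner's revenue is her reward minus the payments of her fabricated bids.

An \emph{equilibrium} $\sigma$ for $n$ users consists of an arbitrary miner strategy and a Bayes-Nash equilibrium of the users given that strategy. As in the earlier paper, the conditions on a user are imposed at every value in $\R_{\ge0}$, and strategies may depend on $n$ and $\T$.

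For a value profile $v$, let $X_i(v)$, $P_i(v)$ and $\Rev(v)$ be user $i$'s inclusion probability, his payment, and the miner's revenue under $\sigma$, averaged over the randomness of $\B$. We assume that these are measurable, and integrable even when some values are held fixed. Define
\[
U_i=v_iX_i-P_i,\qquad \Burn=\sum_iP_i-\Rev,\qquad Y_S=\Rev+\sum_{i\in S}U_i,\qquad R=\E[\Rev].
\]
Thus $Y_S$ is the joint utility of the miner and the users in $S$, and $Y_{[n]}=\sum_iv_iX_i-\Burn$. Let $x_i,p_i,u_i$ be the expectations of $X_i,P_i,U_i$ given $v_i$. They satisfy \eqref{eq:bic}. Also $u_i\ge0$, since a user can submit nothing.

\paragraph{The off-chain game.}
The miner, who knows $n$ and $\T$ and can address individual users, commits to an off-chain mechanism. It collects messages, dictates the on-chain play of the miner and of the participating users, and specifies transfers of either sign. A user may abstain. He then makes no transfer and bids on-chain as he likes, and the off-chain mechanism does not learn his bids.

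\subsection{Desiderata}

\begin{definition}\label{def:props}
An equilibrium $\sigma$ is:
\begin{itemize}
\item \emph{off-chain influence proof} if no Bayes-Nash equilibrium of the users in any off-chain mechanism gives the miner expected revenue above $R$;
\item \emph{$c$-collusion proof} if, for every set $S$ of users with $1\le|S|\le c$ and all values $v_S$, no joint on-chain deviation of the miner and $S$ gives them expected joint utility above $\E[Y_S\mid v_S]$;
\item \emph{user simple} if each user bids his value, and doing so is a best response with nonnegative utility whatever the others bid;
\item \emph{miner simple} if the miner gives a constant advice, forwards every bid and fabricates none, and this is a best response to the users' strategies;
\item \emph{individually rational} if $U_i(v)\ge0$ for all $i$ and all $v\in\R_{\ge0}^n$;
\item \emph{trivial} if $x_i(z)=0$ for all $i$ and all $z<\bar v$.
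\end{itemize}
\end{definition}

The strong collusion proofness of \citet{GTW24} is the case $c=1$. Their on-chain simplicity is user simplicity together with miner simplicity. User simplicity implies individual rationality. So does, for example, never bidding above one's value in a TFM that charges only included bids and charges them at most their amount.

\subsection{What the Miner Can Implement}\label{sec:range}

Take any input to $\B$, and assign each of its bids to one of the $n$ users or to the miner. Let $x_i$ be the probability that some bid of user $i$ is included, and let $\beta$ be the expected burn. The \emph{range} $\Omega_n$ is the set of all pairs $(x,\beta)$ that arise in this way. It contains $(X(v),\Burn(v))$ for every equilibrium and every $v$.

By anonymity, a user's bids can be reassigned to the miner. So $\Omega_n$ is closed under setting coordinates of $x$ to zero, and deleting a coordinate maps $\Omega_n$ into $\Omega_{n-1}$. The \emph{base revenue}
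\[
R_0=\sup\{-\beta:(x,\beta)\in\Omega_n\}
\]
does not depend on $n$. It is what the miner can earn with no users, such as a block reward.

A \emph{direct mechanism} maps reported values to an element of $\Omega_n$ and a payment for each user. Its revenue is the expected sum of the payments minus the expected burn.

\begin{lemma}\label{lem:direct}
Every BIC and interim individually rational direct mechanism can be run off-chain, with the same revenue. Conversely, every equilibrium of an off-chain mechanism has the revenue of such a direct mechanism.
\end{lemma}
\begin{proof}
The miner asks each user for one report. Suppose she receives exactly that. She picks an input and an assignment that realize the prescribed $(x,\beta)$. She has each user submit his assigned bids, fabricates the rest, and censors everything else. She sets the transfers so that each user's total expected payment is the prescribed one. If she receives anything else, she censors all bids and makes no transfers. A user who abstains or sends several reports gets utility zero, so truthful reporting is an equilibrium.

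The converse is the revelation principle. Interim individual rationality holds because a user can abstain and submit no bid.
\end{proof}

In particular, an off-chain influence proof equilibrium has $R\ge R_0$, so $R_0$ is finite whenever one exists.

We will also need an on-chain deviation. The miner \emph{impersonates} a set $Z$ of users at values $z_Z$ by censoring their bids and acting as her strategy would had they bid as these types, fabricating their bids as needed. This is possible in both cryptographic models. By anonymity, the other users get the outcome of $\sigma$ at $(z_Z,v_{-Z})$, and the miner gets $\Rev-\sum_{i\in Z}P_i$ evaluated at that profile.

\section{Impossibility Results}\label{sec:imposs}

We first show that an off-chain influence proof equilibrium must be trivial if it earns only the base revenue. We then find hypotheses under which a collusion proof equilibrium earns no more than that. Unless a model is named, the results hold in both cryptographic models.

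\subsection{Off-Chain Influence Proofness at the Base Revenue Implies Triviality}

\begin{definition}
The process $\B$ is \emph{$n$-prohibitive} if $t\sum_{i=1}^nx_i-\beta\le R_0$ for every $(x,\beta)\in\Omega_n$ and every real $t\in[0,\bar v]$.
\end{definition}

Informally, including any $n$ users burns at least as much as they could be willing to pay. Every $\B$ is $0$-prohibitive.

\begin{lemma}\label{lem:base}
Let $\sigma$ be an off-chain influence proof equilibrium for $n$ users with $R\le R_0$. Then $\B$ is $n$-prohibitive and $\sigma$ is trivial.
\end{lemma}
\begin{proof}
Fix $t\in[0,\bar v)$ and two elements $(x,\beta)$ and $(0,\beta_0)$ of $\Omega_n$. Consider the following direct mechanism. If every report is at least $t$, it implements $(x,\beta)$ and charges each user $i$ the amount $tx_i$. Otherwise it implements $(0,\beta_0)$ and charges nothing. This is BIC and interim individually rational. The first case has probability $\pi=\Pr[v_1\ge t]^n>0$, so by Lemma~\ref{lem:direct},
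\[
\pi\Big(t\sum_ix_i-\beta\Big)+(1-\pi)(-\beta_0)\ \le\ R\ \le\ R_0 .
\]
Letting $-\beta_0$ tend to $R_0$ gives $t\sum_ix_i-\beta\le R_0$. If $\bar v$ is finite, the case $t=\bar v$ follows by continuity. So $\B$ is $n$-prohibitive.

Taking $t=\max_iv_i$ now gives $Y_{[n]}\le R_0$ almost surely. Hence $R+\sum_i\E[u_i]\le R_0\le R$, and $u_i=0$ almost surely. Suppose $x_i(z)>0$ for some $z<\bar v$. Then \eqref{eq:bic} gives $u_i(v)>0$ for all $v>z$. These values have positive probability, a contradiction.
\end{proof}

\subsection{Individual Rationality Suffices}

The next lemma says that a colluding user cannot affect the expected utility of the rest of his coalition.

\begin{lemma}\label{lem:flat}
If $\sigma$ is 1-collusion proof, then $\E[\Rev\mid v_i]=R$ for every $i$ and every $v_i\ge0$. If $\sigma$ is 2-collusion proof and $\T$ has finite mean, then also $\E[Y_{\{j\}}\mid v_i]=\E[Y_{\{j\}}]$ for every $j\ne i$ and every $v_i\ge0$.
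\end{lemma}
\begin{proof}
Let $S=\{i\}$ in the first case and $S=\{i,j\}$ in the second. Put $\tilde u(v)=\E[Y_S\mid v_i=v]$. The coalition of the miner and $S$ can have user $i$ bid as type $z$ and change nothing else. Averaging the resulting inequality over $v_j$ when $j\in S$, we get $\tilde u(v)\ge\tilde u(z)+(v-z)x_i(z)$. By Lemma~\ref{lem:envelope}, the function $\tilde u-u_i=\E[Y_{S\setminus\{i\}}\mid v_i]$ is constant. It therefore equals its mean.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose $\B$ is $(n-1)$-prohibitive. Then every 1-collusion proof, individually rational equilibrium for $n$ users has $R\le R_0$.
\end{lemma}
\begin{proof}
Set $v_n=0$ and draw the other values from $\T$. By individual rationality,
\[
\Rev\ \le\ Y_{[n]}\ =\ \sum_{j<n}v_jX_j-\Burn .
\]
The pair $((X_j)_{j<n},\Burn)$ lies in $\Omega_{n-1}$, and almost surely $t=\max_{j\le n}v_j\le\bar v$. So the right side is almost surely at most $R_0$. By Lemma~\ref{lem:flat}, $R=\E[\Rev\mid v_n=0]\le R_0$.
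\end{proof}

Alternating Lemmas~\ref{lem:step} and~\ref{lem:base} gives the main theorem.

\begin{theorem}[Main theorem]\label{thm:main}
Fix an anonymous TFM $\B$, any prior $\T$, and $N\ge1$.
\begin{enumerate}
\item Suppose that for each $n=1,\dots,N$ there is an equilibrium $\sigma_n$ for $n$ users that is off-chain influence proof, 1-collusion proof, and individually rational. Then every $\sigma_n$ is trivial, and $\B$ is $N$-prohibitive.
\item Suppose that $\T$ is unbounded and that some equilibrium for one user is off-chain influence proof and 1-collusion proof. Then on every input, $\B$ includes each bid with probability zero.
\end{enumerate}
\end{theorem}
\begin{proof}
The process is $0$-prohibitive. If it is $(n-1)$-prohibitive with $n\le N$, then Lemma~\ref{lem:step} shows that $\sigma_n$ has revenue at most $R_0$. By Lemma~\ref{lem:base}, $\sigma_n$ is trivial and $\B$ is $n$-prohibitive. This proves the first part.

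With one user $U_1=u_1\ge0$, so individual rationality is automatic, and $\B$ is $1$-prohibitive by the first part. Given any input and any bid in it, assign that bid to the user and all other bids to the miner. Then $tx_1-\beta\le R_0<\infty$ for every $t\ge0$, so $x_1=0$.
\end{proof}

The first part contains Theorem~6.5 of \citet{GTW24}. The second part, applied to the exponential prior, proves their conjecture, and does so without miner simplicity.

\begin{corollary}\label{cor:conj}
Suppose one anonymous TFM has, for every prior and every number of users, an equilibrium that is off-chain influence proof and 1-collusion proof. Then on every input it includes each bid with probability zero.
\end{corollary}

\begin{remark}
The proof uses little of its hypotheses. It needs collusion proofness only against a user who imitates another type while the miner keeps her strategy. It needs individual rationality only through the inequality $\E[\sum_jU_j\mid v_n=0]\ge0$. The miner's strategy need not be a best response, and it may change with $n$.
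\end{remark}

\subsection{Impossibility at a Single Number of Users}

We now fix $n$ and assume nothing about other numbers of users. For user simple equilibria, we modify the entry-fee attack of \citet[Lemma~6.3]{GTW24}. A user who refuses to pay is impersonated at value zero, instead of just being censored.

\begin{proposition}\label{prop:dsic}
An off-chain influence proof, 1-collusion proof, user simple equilibrium is trivial.
\end{proposition}
\begin{proof}
Suppose $x_i(z)>0$ for some $z<\bar v$. By \eqref{eq:bic}, there is $\varepsilon>0$ with $\Pr[u_i(v_i)\ge\varepsilon]>0$. Define a direct mechanism on reports $v$ as follows.
\begin{itemize}
\item If $u_i(v_i)\ge\varepsilon$, use the outcome and payments of $\sigma$ at $v$, and charge $i$ an extra $\varepsilon$.
\item Otherwise, use the outcome and payments of $\sigma$ at $(0,v_{-i})$, except that $i$ is excluded and pays nothing.
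\end{itemize}
Each user $j\ne i$ faces $\sigma$ with $i$'s bid fixed at a value that $j$ cannot influence. By user simplicity, the truth is optimal for him and gives nonnegative utility. User $i$ gets $(u_i(v_i)-\varepsilon)^+$ from the truth, and at most that from any lie.

By Lemma~\ref{lem:flat}, the expected revenue given $v_i$ is $R+\varepsilon$ in the first case. In the second case it is $R-p_i(0)=R+u_i(0)\ge R$. So the revenue exceeds $R$, which by Lemma~\ref{lem:direct} contradicts off-chain influence proofness.
\end{proof}

In the plaintext model, the miner can decide whether to impersonate a user after reading the bids. This turns interim constraints into pointwise ones.

\begin{proposition}\label{prop:plain}
In the plaintext model, let $\sigma$ be a 1-collusion proof equilibrium in which the miner's strategy is a best response. Then $\Rev=R$ almost surely. If $0$ is in the support of $\T$, then $R\le R_0$.
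\end{proposition}
\begin{proof}
Impersonating user $i$ at value zero earns the miner
\[
g_i(v_{-i})=\Rev(0,v_{-i})-P_i(0,v_{-i}).
\]
She can compute both $g_i$ and $\Rev$ from the bids, and she can take whichever is larger. As she is best-responding, $\Rev\ge g_i$ almost surely. Lemma~\ref{lem:flat} gives $\E[g_i]=R+u_i(0)\ge R$, so in fact $\Rev=g_i$ almost surely. Thus averaging $\Rev$ over any one coordinate leaves it almost surely unchanged. Averaging over all coordinates in turn gives $\Rev=R$ almost surely.

For each $v_i$, the coalition of the miner and user $i$ can likewise obtain $\max\{U_i+\Rev,\ g_i\}$. Hence $U_i+\Rev\ge g_i=\Rev$ almost surely, that is, $U_i\ge0$. So almost surely
\[
R=\Rev\le Y_{[n]}\le\sum_iv_i+R_0 .
\]
If $0$ is in the support, then $\sum_iv_i$ is arbitrarily small with positive probability.
\end{proof}

The third condition needs neither simplicity nor plaintext bids. Impersonation can only hurt a coalition. Lemma~\ref{lem:flat} shows that impersonating one user at value zero does not hurt it on average, so it almost never hurts. This allows us to impersonate a further user, and so on until none is left. Since the value zero may have probability zero, we condition on small values instead, taking much smaller ones at the earlier steps.

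\begin{proposition}\label{prop:pair}
Suppose $\T$ has finite mean and $0$ is in its support. Then every 2-collusion proof equilibrium has $R\le R_0$.
\end{proposition}
\begin{proof}
For $n=1$ this is Lemma~\ref{lem:step}, so let $n\ge2$. Let $Z$ and $S$ be disjoint sets of users with $1\le|S|\le2$. If the miner colludes with $S$ and impersonates $Z$ at values $v_Z$, the coalition gets $Y_{Z\cup S}-\sum_{i\in Z}v_iX_i$. Therefore, for all $v_Z$ and $v_S$,
\begin{equation}\label{eq:imp}
\E[Y_{Z\cup S}\mid v_Z,v_S]\ \le\ \E[Y_S\mid v_S]+\sum_{i\in Z}v_i .
\end{equation}
Take $Z=\{i\}$, $v_i=0$ and $S=\{j\}$, and average over $v_j$. By Lemma~\ref{lem:flat}, this reads $u_i(0)+\E[Y_{\{j\}}]\le\E[Y_{\{j\}}]$. So $u_i(0)=0$, and \eqref{eq:bic} gives $0\le u_i(v)\le v$.

We prove the following claim by induction on $k=0,\dots,n$.
\begin{quote}
For every $\varepsilon>0$ there is an event $\Ev$ of positive probability, determined by $v_1,\dots,v_k$, on which $v_1,\dots,v_k\le\varepsilon$, and such that
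\[
\big|\,\E[Y_{[k]\cup S}\mid\Ev]-\E[Y_S]\,\big|\le\varepsilon
\quad\text{for all }S\subseteq[n]\setminus[k]\text{ with }|S|\le1 .
\]
\end{quote}
For $k=0$, let $\Ev$ be the whole space. Now assume the claim for some $k<n$, and let $\varepsilon>0$. Put $i=k+1$ and $\delta=\varepsilon/2$, and note that $F(\delta)>0$. Choose $\varepsilon'>0$ so small that
\[
k\varepsilon'+\frac{(k+3)\,\varepsilon'}{F(\delta)}\le\frac{\varepsilon}{2},
\]
and let $\Ev'$ be the event that the claim provides for $k$ and $\varepsilon'$. We have $Y_{[k]\cup\{j,l\}}=Y_{[k]\cup\{j\}}+Y_{[k]\cup\{l\}}-Y_{[k]}$ and $Y_{\{j,l\}}=Y_{\{j\}}+Y_{\{l\}}-Y_\emptyset$. So the bound for $\Ev'$ also holds for sets of size two, with $3\varepsilon'$ in place of $\varepsilon'$.

Let $\Ev=\Ev'\cap\{v_i\le\delta\}$. Fix $S\subseteq[n]\setminus[k+1]$ with $|S|\le1$, put $S'=S\cup\{i\}$, and define
\[
D(v_{S'})=\E[Y_{S'}\mid v_{S'}]+k\varepsilon'-\E[Y_{[k]\cup S'}\mid v_{S'},\Ev'].
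\]
Averaging \eqref{eq:imp} over $\Ev'$, with $Z=[k]$, shows that $D\ge0$. Since $v_{S'}$ is independent of $\Ev'$, the induction hypothesis gives $\E[D]\le(k+3)\varepsilon'$. Hence
\[
0\le\E[D\mid v_i\le\delta]\le(k+3)\,\varepsilon'/F(\delta).
\]
By Lemma~\ref{lem:flat}, $\E[Y_{S'}\mid v_i]=u_i(v_i)+\E[Y_S]$, so
\[
\E[D\mid v_i\le\delta]=\E[u_i\mid v_i\le\delta]+\E[Y_S]+k\varepsilon'-\E[Y_{[k+1]\cup S}\mid\Ev].
\]
The first term on the right lies in $[0,\delta]$. Thus $|\E[Y_{[k+1]\cup S}\mid\Ev]-\E[Y_S]|\le\delta+\varepsilon/2=\varepsilon$, which proves the claim.

For $k=n$ and $S=\emptyset$, the claim gives $R-\varepsilon\le\E[Y_{[n]}\mid\Ev]\le n\varepsilon+R_0$. Let $\varepsilon\to0$.
\end{proof}

Proposition~\ref{prop:dsic}, and Propositions~\ref{prop:plain} and~\ref{prop:pair} combined with Lemma~\ref{lem:base}, prove the following.

\begin{theorem}\label{thm:single}
Fix an anonymous TFM and any $n\ge1$. An off-chain influence proof, 1-collusion proof equilibrium $\sigma$ for $n$ users is trivial if any one of the following holds:
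\begin{enumerate}
\item[(a)] $\sigma$ is user simple;
\item[(b)] bids are in plaintext, the miner's strategy is a best response, and $0$ is in the support of $\T$;
\item[(c)] $\sigma$ is 2-collusion proof, $\T$ has finite mean, and $0$ is in its support.
\end{enumerate}
\end{theorem}

\section{Mechanisms That Escape the Impossibility}\label{sec:mech}

This section constructs nontrivial equilibria that are off-chain influence proof and 1-collusion proof. Their purpose is to show that hypotheses in Section~\ref{sec:imposs} are necessary. They rely on users knowing $n$ and $\T$ exactly, and we do not propose them for deployment.

\subsection{Labeled Bids and a Product Rule}

Both TFMs are in the miner-gatekeeper model, have unlimited supply, and take no advice. A bid consists of a \emph{label} and an \emph{action}. A label specifies an integer $n\ge1$ and possibly other parameters. An input is \emph{well formed} if all its bids have the same label and their number is the integer in that label. On any other input, nothing is included and no money moves. One action is $\no$, and a bid with any other action is \emph{active}. Let $K$ be the number of active bids, and $K_{-j}$ the number of active bids other than $j$.

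In our equilibria the miner forwards every bid and fabricates none. Each user submits one bid, whatever his value, under a common label that names the true $n$. This bid is active with some probability $q$. We will have $R\ge0$ and $u_i(0)=0$. Three observations then limit the deviations to be checked.
\begin{enumerate}
\item[(O1)] For $n\ge2$, a user who submits anything but one bid with the common label gets utility zero.
\item[(O2)] The identifiers reveal nothing about the values. So a deviation of the miner and one user is a fixed set of $k\le n-1$ \emph{honest} bids of other users, together with a fixed list of the coalition's \emph{own} bids. An input that is not well formed gives the coalition zero. If $k\ge1$ and the input is well formed, there are exactly $m=n-k$ own bids. We write $a$ for the number of active ones.
\item[(O3)] For $n\ge1$, 1-collusion proofness implies miner simplicity. A miner who forwards all $n$ bids and adds others gets zero. A deviation that censors user $i$ is also open to her coalition with $i$ when $v_i=0$, so by Lemma~\ref{lem:flat} it earns at most $R$.
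\end{enumerate}

To deter collusion, the honest users' expected payments must fall when the colluder's bid becomes active, and they must not rise when the miner takes over further bids. The following rule does both. For $n\ge2$ and $q\in(0,1]$ with $nq\ge1$, let
\[
w_0=\frac{n}{n-1},\qquad w_1=\frac{nq-1}{(n-1)q},\qquad Q(K)=q\,w_1^{K}w_0^{\,n-1-K}\quad(0\le K\le n-1),
\]
with $0^0=1$. For $1\le m\le n-1$ and $0\le a\le m$, define
\[
H(m,a)=(n-m)\,\E\big[Q\big(a+\Bin(n-m-1,q)\big)\big].
\]
In the situation of (O2), this is the expected sum of $Q(K_{-j})$ over the honest bids $j$.

\begin{lemma}\label{lem:product}
\begin{enumerate}
\item[(i)] $\E[Q(\Bin(n-1,q))]=q$, and $H(1,a)=nq-a$ for $a\in\{0,1\}$.
\item[(ii)] For $m\ge2$, $H(m,a)\le\big(1-(n-1)^{-2}\big)\big(nq-\ind{a\ge1}\big)$.
\item[(iii)] $q-\frac{K(1-q)}{n-1}\le q\,w_1^K\le Q(K)\le q\exp\big(1-\frac{K}{(n-1)q}\big)$.
\end{enumerate}
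\end{lemma}
\begin{proof}
We have $qw_1+(1-q)w_0=1$, so each random bid contributes a factor of mean one. This gives the first identity in (i), and also
\[
H(m,a)=(n-m)\,q\,w_1^aw_0^{m-a}.
\]
Since $(n-1)qw_0=nq$ and $(n-1)qw_1=nq-1$, the rest of (i) follows.

As $0\le w_1\le1\le w_0$, we get $H(m,a)\le\tau_m(nq-\ind{a\ge1})$, where $\tau_m=\frac{n-m}{n-1}w_0^{m-1}$. Now $\tau_2=1-(n-1)^{-2}$, and
\[
\frac{\tau_{m+1}}{\tau_m}=\frac{1-1/(n-m)}{1-1/n}\le1 .
\]
This proves (ii). For (iii), note that $w_1=1-\frac{1-q}{(n-1)q}$. The lower bounds follow from Bernoulli's inequality and $w_0\ge1$. The upper bound follows from $w\le e^{w-1}$, applied to both weights.
\end{proof}

\subsection{Individual Rationality Cannot Be Dropped}

Let $\T^*$ have density $2/3$ on $[0,3/4)$ and density $2$ on $[3/4,1]$. Its virtual value is $\phi(v)=2v-\frac32<0$ on the first interval and $\phi(v)=2v-1\in[\frac12,1]$ on the second. So $\T^*$ is regular, and each interval has probability $q=\frac12$.

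The first TFM burns one unit for a nonempty block. No single user can cover this, but any two users from the upper interval can.

\begin{definition}[Shared-Burn Mechanism]
A label is an integer $n\ge1$. The actions are $\no$, $\yes$ and $\force$. On a well-formed input:
\begin{itemize}
\item The block \emph{opens} if $K\ge2$ or some action is $\force$. If it opens, every active bid is included and pays $1/K$, which is burned.
\item If $n\ge2$, every bid $j$ also pays the miner the \emph{fee} $\kappa_n\big(\ind{j\text{ is active}}-\frac12+Q(K_{-j})\big)$. Here $Q$ is defined with $q=\frac12$, and
\[
\kappa_n=\E\Big[\Big(\frac34-\frac1{1+J}\Big)\ind{J\ge1}\Big]>0,\qquad J\sim\Bin(n-1,\tfrac12).
\]
\end{itemize}
\end{definition}

A single fee may be negative, and an excluded bid may pay a positive fee. The total fee is nonnegative, since by Lemma~\ref{lem:product}(iii) it is at least $\kappa_nK\big(1-\frac{n}{2(n-1)}\big)$.

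\begin{theorem}\label{thm:noIR}
Under $\T^*$, the Shared-Burn Mechanism has, for every $n\ge0$, an equilibrium that is off-chain influence proof, 1-collusion proof, and miner simple. The miner's strategy is the same for all $n$. For $n\ge2$, a user with value at least $3/4$ is included with probability at least $1/2$.
\end{theorem}
\begin{proof}
A user plays $\no$ if $v<3/4$, $\yes$ if $3/4\le v\le1$, and $\force$ if $v>1$. The last case has probability zero. For $n=0$ the claims hold because the burn is never negative. Let $n\ge1$ and $y=\Pr[J\ge1]=1-2^{1-n}$. This is the inclusion probability of a $\yes$ bid.

\emph{Users.} Let $n\ge2$. By Lemma~\ref{lem:product}(i), a user's expected fee is $\kappa_n$ if he is active and zero otherwise. So $\no$, $\yes$ and $\force$ give him utilities $0$, $y(v-\frac34)$ and $y(v-\frac34)+(1-y)(v-1)$. By (O1), his strategy is a best response, and his utility is
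\[
u(v)=y\,(v-\tfrac34)^++(1-y)(v-1)^+ .
\]
For $n=1$ the formula reads $u(v)=(v-1)^+$. A lone user cannot do better with several bids, since inclusion burns one unit and the total fee is nonnegative.

\emph{Collusion.} If the coalition forwards no honest bid, it bears the whole burn and gets at most $(v-1)^+\le u(v)$. This settles $n=1$, where the revenue is zero.

Let $n\ge2$. The coalition's own fees return to the miner. Its utility is therefore the colluder's value from inclusion, minus its own shares of the burn, plus the honest fees. The honest fees have expectation $\kappa_nH(m,a)$. In equilibrium, Lemma~\ref{lem:product}(i) shows that the expected revenue is $R=n\kappa_n/2$ whatever the colluder's action, so the coalition gets $u(v)+R$.

Consider a well-formed deviation with $k\ge1$. If $a=0$, it earns $\kappa_nH(m,0)\le R$. Suppose $a\ge1$. Put $v'=\max\{v,\frac34\}$, and define
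\[
h(0)=(v'-1)^+,\qquad h(\ell)=v'-\frac1{1+\ell}\quad(\ell\ge1).
\]
The function $h$ is nondecreasing, and $\E[h(J)]-\kappa_n=u(v')=u(v)$. If $\ell\ge1$ honest bids are active, the block opens and the coalition's share of the burn is $a/(a+\ell)\ge1/(1+\ell)$. If none is active, either the block stays closed or the coalition bears the whole burn. In each case its value minus its share is at most $h(\ell)$. The number of active honest bids is $\Bin(k,\frac12)$, which is stochastically dominated by $J$. By Lemma~\ref{lem:product}, the deviation earns at most
\[
\E[h(J)]+\kappa_n\Big(\frac n2-1\Big)=u(v)+R .
\]
So the equilibrium is 1-collusion proof, and it is miner simple by (O3).

\emph{Off-chain influence.} Every $(x,\beta)\in\Omega_n$ has $\beta\ge0$, and has $\beta=1$ if $x\ne0$. By Lemma~\ref{lem:direct} and Theorem~\ref{thm:myerson}, no off-chain mechanism earns more than
\[
\E\Big[\Big(\sum_i\phi(v_i)^+-1\Big)^+\Big].
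\]
If at least two values lie in $[3/4,1]$, then $\sum_i\phi(v_i)^+\ge1$, and the equilibrium includes exactly those users and burns one unit. Otherwise $\sum_i\phi(v_i)^+\le1$, and it includes nobody and burns nothing. Since $u(0)=0$, Theorem~\ref{thm:myerson} shows that the equilibrium attains the bound.
\end{proof}

Thus user simplicity cannot just be deleted from Theorem~6.5 of \citet{GTW24}, although Corollary~\ref{cor:conj} deletes it from the prior-independent version.

\subsection{Small Numbers of Users Cannot Be Left Out}

The second TFM is a posted price with no burn. To keep it individually rational, only users whose values are well above the price bear the product term, and we cap that term.

\begin{definition}[Flexible-Price Mechanism]
A label is a tuple $(n,q,q',r,r')$ with $n\ge2$, $0<q'\le q\le1$, $nq\ge1$ and $0<r<r'$. It determines
\[
\eta=\frac{q'(r'-r)}{2r},\qquad \hat Q=\min\{Q,\ q+\eta\},\qquad d_a=\E\big[(Q-\hat Q)\big(a+\Bin(n-2,q)\big)\big]\quad(a=0,1),
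\]
\[
\tilde Q(K)=\hat Q(K)+d_0+(d_1-d_0)\big(K-(n-2)q\big).
\]
The bid space contains only the labels for which $q-q'\le\tilde Q\le q+2\eta$ on $\{0,\dots,n-1\}$. The actions are $\no$, $\yes$ and $\flex$. On a well-formed input:
\begin{itemize}
\item Every active bid is included.
\item A $\no$ bid pays $0$, a $\yes$ bid pays $r$, and a $\flex$ bid $j$ pays $r+\frac r{q'}\big(\tilde Q(K_{-j})-q\big)\in[0,r']$.
\item All payments go to the miner.
\end{itemize}
\end{definition}

The parameters come from the bids, so this TFM does not depend on the prior.

\begin{theorem}\label{thm:thick}
For every atomless prior $\T$ with finite mean there is an $n_0$ such that, for all $n\ge n_0$, the Flexible-Price Mechanism has a nontrivial equilibrium that is off-chain influence proof, 1-collusion proof, miner simple, and individually rational. Its revenue is $n\max_rr\Pr[v\ge r]$.
\end{theorem}
\begin{proof}
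The function $r\Pr[v\ge r]$ is continuous and tends to zero at $0$ and at $\infty$. Let $r>0$ maximize it, and let $q=\Pr[v\ge r]$. Then $0<q\le1$ and $r<\bar v$. Choose $r'>r$ so close to $r$ that $q'=\Pr[v\ge r']$ satisfies $q-q'\le qe^{-1/q}$. In particular $q'>0$. A user bids with the label $(n,q,q',r,r')$. He plays $\no$ if $v<r$, $\yes$ if $r\le v<r'$, and $\flex$ if $v\ge r'$. Asymptotic statements below are for fixed $\T$ and $n\to\infty$.

\emph{The label is allowed.} Let $\gamma=\ln(1+\eta/q)>0$. By Lemma~\ref{lem:product}(iii), $Q\le e$, and $Q(K)>\hat Q(K)$ only if $K<(1-\gamma)(n-1)q$. For large $n$, this threshold is at least $\gamma qn/2$ below the mean of $\Bin(n-2,q)$. Hoeffding's inequality then gives $0\le d_0,d_1\le e^{-\Omega(n)}$. Hence
\[
\varepsilon_n:=\max_K|\tilde Q(K)-\hat Q(K)|\le(n+1)\max\{d_0,d_1\}=e^{-\Omega(n)} .
\]
So $\tilde Q\le q+2\eta$ for large $n$. Moreover $\hat Q\ge qw_1^{n-1}$, which tends to $qe^{1-1/q}>q-q'$. So also $\tilde Q\ge q-q'$ for large $n$.

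\emph{The cap is harmless.} Define $\tilde H$ from $\tilde Q$ as $H$ was defined from $Q$. For $a\in\{0,1\}$, the affine term $\tilde Q-\hat Q$ has mean $d_a$ at $a+\Bin(n-2,q)$, which is exactly what the cap removed. Therefore
\begin{equation}\label{eq:one}
\tilde H(1,a)=H(1,a)=nq-a .
\end{equation}
Averaging over $a$, with $\Pr[a=1]=q$, gives $\E[\tilde Q(\Bin(n-1,q))]=q$. For $m\ge2$ we use $\tilde Q\le Q+\varepsilon_n$ and Lemma~\ref{lem:product}(ii). For large $n$, and all $m\ge2$ and $a$,
\begin{equation}\label{eq:many}
\tilde H(m,a)\ \le\ nq-\ind{a\ge1}-\frac{nq-1}{(n-1)^2}+n\varepsilon_n\ \le\ nq-\ind{a\ge1}.
\end{equation}

\emph{Users.} Both active actions give certain inclusion at expected price $r$. By (O1) the strategies form an equilibrium, with $u(v)=(v-r)^+$ and $R=nqr$. It is nontrivial because $r<\bar v$. It is individually rational because a user plays $\flex$ only when $v\ge r'$, and then pays at most $r'$.

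\emph{Collusion.} Given the other bids, an honest user $j$ pays in expectation
\[
(q-q')r+q'\Big(r+\frac r{q'}\big(\tilde Q(K_{-j})-q\big)\Big)=r\,\tilde Q(K_{-j}).
\]
The coalition's own payments return to the miner. So in equilibrium it gets $u(v)+R$, by \eqref{eq:one}. By \eqref{eq:one} and \eqref{eq:many}, a well-formed deviation with $k\ge1$ earns at most
\[
v\,\ind{a\ge1}+r\,\tilde H(m,a)\ \le\ (v-r)\ind{a\ge1}+nqr\ \le\ u(v)+R .
\]
A deviation with $k=0$ earns at most $v\le u(v)+r\le u(v)+R$. So the equilibrium is 1-collusion proof, and it is miner simple by (O3).

\emph{Off-chain influence.} The burn is always zero. By Lemma~\ref{lem:direct} and Theorem~\ref{thm:myerson}, no off-chain mechanism earns more than $nqr=R$.
\end{proof}

\begin{remark}
Apply Theorem~\ref{thm:thick} to the uniform prior on $[0,1]$. It shows that Theorem~\ref{thm:main} fails if its hypothesis is imposed only for large $n$. It also shows that in Theorem~\ref{thm:single} one cannot weaken user simplicity to individual rationality in (a), allow encrypted bids in (b), or replace two colluding users by one in (c).
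\end{remark}

\section{Conclusion}

For anonymous, individually rational TFMs that must work for every number of users, giving up simplicity does not reconcile off-chain influence proofness with collusion proofness. With encrypted bids, unlimited supply, and a large known number of users, the picture depends on the size of the coalition. For atomless priors of finite mean with zero in their support, off-chain influence proofness is then compatible with resisting one colluding user, even at the optimal revenue. It is compatible with resisting two only in trivial equilibria.

Several questions remain. We do not know whether an analogue of Theorem~\ref{thm:noIR} holds for every bounded atomless prior. We also do not know whether Theorem~\ref{thm:thick} extends to congested blocks, or to users who know their number only approximately.

\end{document}
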